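\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of a Hard AoI Guarantee for Passive Users in Large Feedback-Free Random Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a random access network in which $C$ clusters of $N$ active users transmit without feedback or a common clock. Passive users can observe the channel only in slots that every active user leaves empty. We ask how small the worst-case Age of Information (AoI) of the passive users can be when a given moment of the active users' AoI must stay within a factor $1+\eps$ of its minimum. The active users may follow any independent stationary transmission processes with a common rate. Let $\Lambda$ be the expected number of transmissions per slot in the whole network. For fixed $C$ and $\Lambda$, small $\eps$, and $N$ large enough in terms of $\eps$, the answer is exactly $CN+1$ when $\Lambda<1$. It is $\Theta(N\eps^{-\lfloor\Lambda\rfloor})$ when $\Lambda>1$ is not an integer. The exponent therefore jumps at every integer load. The lower bound covers user-specific protocol sequences, and the upper bound is attained by a single finite-state Markov chain that all users run. In contrast, slotted ALOHA and all other common renewal strategies give no finite guarantee once $\Lambda\ge1$.
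\end{abstract}

\section{Introduction}

Sensor networks, vehicular systems and surveillance drones all depend on fresh data, and age of information (AoI) \cite{kaul} is the standard measure of freshness. Such systems often share spectrum with devices that only listen, such as jammer detectors and radio telescopes. Fan, Zhong, Hou and Kam \cite{fan} modeled this coexistence with clusters of \emph{active} users, who broadcast without acknowledgements, and \emph{passive} users, who obtain an observation only when the whole network is silent. They studied moments of AoI for both types of users, in part because high moments say something about the largest age.

Earlier optimization results for this setting concern particular families of strategies. Slotted ALOHA is analyzed in \cite{yates}. The second-order approximation of \cite{guo} is used to optimize two-state Markov chains in \cite{fan} and the Wait-and-Go strategy in \cite{fan2}. Zhu \emph{et al.} \cite{zhu}, who do not consider passive users, show that the best mean AoI in a general class of backoff strategies is asymptotically $2.156N$ for $N$ users. In all of these strategies the transmission times form a renewal process. Once the network makes at least one transmission per slot on average, none of them bounds the time for which a passive user can be blinded (Section~\ref{sec:base}).

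Hard guarantees without feedback or synchronization are the subject of protocol sequences \cite{massey}. That literature, including its AoI analyses \cite{liu}, is concerned with the active users. Shift-invariant sequences do leave a fixed number of silent slots in each period, but their period is exponential in the number of users \cite{shum}. Sets whose translates cannot cover the integers economically are also known \cite{newman,bjr}. Those results do not ask for the nearly periodic spacing that a small active AoI requires.

The goal of this paper is to find what a hard guarantee for the passive users costs, over all unsynchronized feedback-free strategies with a common transmission rate. With a common clock the users could simply leave every $W$-th slot empty. Without one, the cost depends on the total load $\Lambda$, the expected number of transmissions per slot. Fix the number of clusters $C$ and a non-integer $\Lambda$, and let the cluster size $N$ be large. If a given moment of the active AoI may exceed its minimum by a small fraction $\eps$, then the smallest worst-case passive AoI is
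\[
\Theta\big(N\eps^{-\lfloor\Lambda\rfloor}\big).
\]
Below load one the best possible guarantee is asymptotically free. Each further unit of load costs another factor $1/\eps$. Giving each user its own sequence does not change this order.

There are two main difficulties. For the lower bound, we must align users that all have different patterns so that they keep the channel busy. We prove a packing lemma which shows that different bounded patterns cover almost as efficiently as shifts of a single pattern. It rests on Kahn's hypergraph matching theorem \cite{kahn}. For the upper bound, the users need randomness to avoid repeated collisions, and a silent slot must appear for \emph{every} outcome of that randomness. Our strategy skips transmissions according to counters with coprime moduli. This device is familiar from neighbor discovery \cite{disco} and is related to the universal sets of \cite{abs}. We add small displacements, which force any configuration that keeps the channel busy to contain large groups of users with identical counters. These groups then fall silent together.

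Section~\ref{sec:system} describes the model. Section~\ref{sec:model} derives the benchmark for the active users. Section~\ref{sec:opt} states and proves the tradeoff. Section~\ref{sec:base} compares it with existing policies, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{System Setting}
\label{sec:system}

We use the network of \cite{fan}. Time is slotted. There are $C$ clusters of $N$ active users, and we write $n=CN$. An active user delivers a fresh packet in a slot if it is the only member of its cluster that transmits. A slot is \emph{silent} if none of the $n$ active users transmits, and \emph{busy} otherwise. The age $AoI_v$ of active user $v$ equals $1$ in a slot with a delivery from $v$, and otherwise grows by one. The passive age $AoI_p$ equals $1$ in a silent slot, and otherwise grows by one.

A \emph{strategy} assigns to each active user a stationary random subset of $\Z$, its set of transmission slots. These sets are independent, and each contains a given slot with probability $\lambda$. Their laws may differ from user to user. This covers Markov chains with any number of states in steady state, and periodic protocol sequences with independent uniform offsets. We put
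\[
\rho=N\lambda,\qquad \Lambda=C\rho=n\lambda .
\]

For a fixed real $z\ge1$, the two performance measures are
\[
F_z=\frac1n\sum_{v}E[AoI_v^z],\qquad
W=\operatorname{ess\,sup}AoI_p=\lim_{z'\to\infty}E[AoI_p^{z'}]^{1/z'} .
\]
Thus $W$ is the least integer such that, almost surely, every $W$ consecutive slots contain a silent slot. It is infinite if there is no such integer.

Unless stated otherwise, $C,\rho,z$ are fixed and $o(1)$ refers to $N\to\infty$. The letter $c$ denotes positive constants that depend only on $C,\rho,z$ and may change from line to line. Intervals of slots or indices contain integers only.

\section{The Benchmark for Active Users}
\label{sec:model}

Let $y=1-e^{-\rho}$. Let $g$ be the function on $[0,\infty)$ that equals $y^j$ at each integer $j$ and is linear in between. Define
\[
A_z=\int_0^\infty zx^{z-1}g(x)\,dx .
\]
This is the $z$-th moment of the age of a user that transmits once per unit of time and fails independently with probability $y$. For example, $A_1=e^\rho-\frac12$.

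\begin{theorem}
\label{thm:bench}
The infimum of $F_z$ over all strategies is $(1+o(1))A_z\lambda^{-z}$.
\end{theorem}

For $z=1$, optimizing over $\rho$ gives the value $2.156N$ attained in \cite{zhu}. The upper bound in Theorem~\ref{thm:bench} follows from Lemma~\ref{lem:active} below. The lower bound follows from the next lemma, which also charges a user for its long pauses.

\begin{lemma}
\label{lem:pause}
Fix $\delta\in(0,1)$ and let $m=\lfloor(1+\delta)/\lambda\rfloor$. Let $\pi_v$ be the probability that user $v$ makes no transmission in $m$ given consecutive slots. Uniformly over strategies and users,
\[
\lambda^zE[AoI_v^z]\ge A_z+\delta e^{-2\rho}\pi_v-o(1).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pause}.
\end{proof}

We call a strategy \emph{$\eps$-efficient} if $F_z\le(1+\eps)A_z\lambda^{-z}$. Our optimization problem is to find
\[
W^*_N(\eps)=\inf\{W:\text{the strategy is $\eps$-efficient}\}.
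\]

\section{Optimizing the Worst-Case AoI of Passive Users}
\label{sec:opt}

The main result is the following.

\begin{theorem}
\label{thm:main}
There are $\eps_0,c_1,c_2>0$, depending only on $C,\rho,z$, such that the following holds for every $\eps\in(0,\eps_0)$ and every $N\ge N_0(\eps,C,\rho,z)$.
\begin{enumerate}
\item If $\Lambda<1$, then $W_N^*(\eps)=CN+1$.
\item If $\Lambda\ge1$, then
\[
c_1N\eps^{-(\lceil\Lambda\rceil-1)}\le W_N^*(\eps)\le c_2N\eps^{-\lfloor\Lambda\rfloor}.
\]
In particular, $W_N^*(\eps)=\Theta(N\eps^{-\lfloor\Lambda\rfloor})$ when $\Lambda$ is not an integer.
\end{enumerate}
The upper bounds are attained with all users running the same finite-state Markov chain.
\end{theorem}

We first prove the lower bound, and then construct and analyze the strategies.

\subsection{The lower bound}

Suppose that $m$ users follow the same pattern $x\subset\Z$ with shifts $0,1,\dots,m-1$. Together they occupy $x+[0,m)$, so they miss a slot only when the pattern pauses for $m$ slots. The next lemma extends this observation to users with different patterns.

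\begin{lemma}
\label{lem:pack}
For every positive integer $h$ and every $\eta>0$, the following holds for all large $m$. Let $x_1,\dots,x_m\subset[0,hm]$ be sets of at most $h$ integers each, and let $I\subset\Z$. Then there are shifts $s_1,\dots,s_m\in[0,m)$ with
\[
\Big|I\cap\bigcup_v(x_v+s_v)\Big|\ge\frac1m\sum_v\big|I\cap(x_v+[0,m))\big|-\eta m .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

\begin{lemma}
\label{lem:lower}
Every strategy has $W\ge n+1$. If $k=\lceil\Lambda\rceil-1\ge1$, then for small $\eps$ and $N\ge N_0(\eps)$, every $\eps$-efficient strategy has $W\ge cN\eps^{-k}$.
\end{lemma}
\begin{proof}
Call a subset of a finite interval \emph{feasible} for a user if, with positive probability, it is the user's transmission set on that interval. Restrictions and translates of feasible patterns are feasible. By independence, $W>w$ whenever we can cover $w$ consecutive slots using one feasible pattern per user. Each user can cover any prescribed slot, so $W>n$.

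Now put $\delta=(\Lambda-k)/(2k)$ and take $m$ as in Lemma~\ref{lem:pause}. Form $k$ disjoint groups of $m$ users. This leaves
\[
n-km\ge\frac{\Lambda-k}{2\lambda}
\]
spare users. Lemma~\ref{lem:pause} and efficiency give $\frac1n\sum_v\pi_v\le c\eps$ for large $N$. Since $n/m\le\Lambda$, the average of $\pi_v$ within each group is at most $\alpha\eps$, for a constant $\alpha$. Put
\[
\beta=2\alpha+1,\qquad w=\big\lfloor(n-km)(\beta\eps)^{-k}\big\rfloor .
\]
For small $\eps$ we have $w\ge m$, and $w/m$ is bounded independently of $N$.

Consider one group and let $I=[m,m+2w)$. Each user $v$ has a feasible pattern on $[0,m+2w)$ whose sum with $[0,m)$ misses at most $2w\pi_v$ slots of $I$, because this is the expected number missed. Let $x_v$ be a minimal subset of that pattern having the same sum with $[0,m)$. By minimality, no integer lies in three of the intervals $t+[0,m)$ with $t\in x_v$. Hence $|x_v|\le4w/m+4$.

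Lemma~\ref{lem:pack} with $\eta=\eps$ now gives feasible patterns on $I$ with which the group misses at most $2w\alpha\eps+\eps m\le\beta\eps w$ slots. Choose a subinterval of $I$ of length $w$ uniformly at random and translate it to $[0,w)$. The group then misses each slot of $[0,w)$ with probability at most $\beta\eps$.

Do this independently for the $k$ groups. The expected number of slots missed by all of them is at most $w(\beta\eps)^k\le n-km$. For some outcome, the spare users can therefore cover the missed slots, one each. Hence $W>w$.
\end{proof}

\subsection{Two strategies}

Both strategies have a large integer parameter $q$, which will be of order $1/\eps$.

\emph{Plain strategy.} Let $P=\lfloor1/\lambda\rfloor$. A user draws a uniform phase $\phi\in[0,P)$ and independent uniform offsets $u_f\in[0,q)$ for $f\in\Z$. It schedules a transmission in each slot $fP+\phi-u_f$. Each scheduled transmission is kept independently with probability $\lambda P$.

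\emph{Counter strategy.} Let $k=\lfloor\Lambda\rfloor\ge1$ and $\Lambda'=(\Lambda+k+1)/2$. Fix an integer $L\ge2$ with
\begin{equation}
\Lambda(1+1/L)<\Lambda',\qquad \Lambda'(1+2/L)\le(k+1)(1-1/L).
\label{eq:L}
\end{equation}
Define the constants
\[
H=\lceil4\Lambda'L\rceil,\qquad \zeta=\frac1{6\Lambda'L^2},\qquad y_1=1-e^{-3\rho},
\]
and the parameters
\[
J=\Big\lceil\frac{(2kz+3)\ln q}{\ln(1/y_1)}\Big\rceil,\qquad \ell=Lq,\qquad b=L^2q,\qquad
\mu_i=1+i\,k!\,J\lceil q/J\rceil\quad(1\le i\le k).
\]
The moduli $\mu_i$ are coprime to $J$. They are also pairwise coprime, since a common divisor of $\mu_i$ and $\mu_j$ divides $j-i$ and hence $k!$. For large $q$ they satisfy $q<\mu_i\le cq$. Put
\[
K=\mu_1\cdots\mu_k,\qquad M=HK,\qquad \sigma=\prod_i(1-1/\mu_i),\qquad P=\lfloor\sigma/\lambda\rfloor,\qquad T=3LMP .
\]
All users share the displacement table $D$ provided by the next lemma.

\begin{lemma}
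\label{lem:table}
For large $q$ there are a nonempty set $\Delta\subset[1,b]$ and a map $D:\Z_M\to\{0\}\cup\Delta$, vanishing outside $[0,K)$, with the following properties.
\begin{enumerate}
\item[(a)] If $S\subset[0,\ell+b)$ and $|S|\le(1-1/L)b$, then at most $\zeta|S|$ integers $x\in[0,\ell)$ satisfy $x+\Delta\subset S$.
\item[(b)] Take any residue class modulo $J\mu_1\cdots\mu_{k-1}$, any $d\in\Delta$, and any list of at most $|\Delta|/\zeta$ pairs $(e,d')$ with $e\in\Z_M\setminus\{0\}$ and $d'\in\Delta$. Then some $j\in[0,K)$ in the class has $D(j)=d$ and $D(j+e)\ne d'$ for every listed pair.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

A \emph{pattern} is specified by a phase $\phi\in[0,P)$, a \emph{type} $a\in\Z_M$, and offsets $u\in[0,q)^{\Z_J}$. It skips frame $f\in\Z$ if $f+a$ is divisible by some $\mu_i$. Otherwise it schedules a transmission in slot
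\[
fP+\phi-u_{f\bmod J}-D(f+a).
\]
The family of patterns is invariant under time shifts, and so is the law given by uniform $(\phi,a,u)$.

Each user divides time into \emph{epochs} of $T$ slots, starting at its own uniformly random offset. In each epoch it follows a fresh uniform pattern. It keeps each scheduled transmission independently with probability $\lambda P/\sigma$.

For large $N$, both strategies are stationary, have transmission probability exactly $\lambda$, and are generated by a finite-state Markov chain. For fixed $q$, the probability of keeping a transmission is $1-o(1)$.

\begin{lemma}
\label{lem:active}
For fixed large $q$, both strategies satisfy $F_z\le(A_z+c/q+o(1))\lambda^{-z}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:active}.
\end{proof}

\subsection{The guarantee for passive users}

\begin{lemma}
\label{lem:silent}
Let $q$ be large and $P\ge3b$. Any collection of at most $\Lambda'P$ patterns, with repetitions allowed, leaves a silent slot in every $3MP$ consecutive slots.
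\end{lemma}
\begin{proof}
Count the patterns at each phase and subtract the average count. The partial sums of this $P$-periodic sequence are periodic. Move the origin of time to a slot, among the first $P$ of the given interval, that follows a maximum of these sums. After this shift,
\begin{equation}
\#\{\text{patterns with }\phi<s\}\le\Lambda's\qquad(1\le s\le P).
\label{eq:cycle}
\end{equation}
Suppose that all slots in $[0,2MP)$ are busy. Since $P\ge3b$, a slot $fP+x$ with $x\in[0,b)$ can be occupied only by a transmission of frame $f$.

Call $\phi-u_0$ the \emph{home} of a pattern. Let $V$ be the collection of patterns with $\phi<b+\ell+q$. By \eqref{eq:L} and \eqref{eq:cycle},
\begin{equation}
|V|\le\Lambda'(1+2/L)b\le\min\{2\Lambda'b,\ (k+1)(1-1/L)b\}.
\label{eq:V}
\end{equation}
Let $S_a$ be the set of homes in $[0,\ell+b)$ of patterns of type $a$. Every pattern with a home in this range belongs to $V$. Call a type \emph{large} if $|S_a|>(1-1/L)b$, and \emph{small} otherwise.

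\emph{Step 1: a lightly loaded position.} We claim that some $x\in[0,\ell)$ has three properties:
\begin{enumerate}
\item[(i)] $x$ is the home of at most $k$ patterns;
\item[(ii)] at most $|\Delta|/\zeta$ patterns have their home in $x+\Delta$;
\item[(iii)] $x+\Delta\not\subset S_a$ for every small type $a$.
\end{enumerate}
At most $\Lambda'(\ell+q)\le(k+1)(1-1/L)\ell$ patterns have their home in $[0,\ell)$. So at least $\ell/L=q$ positions satisfy (i). Each pattern of $V$ is counted in (ii) for at most $|\Delta|$ positions, so (ii) fails for at most $\zeta|V|\le q/3$ positions. By Lemma~\ref{lem:table}(a), property (iii) fails for at most $\zeta\sum_a|S_a|\le q/3$ positions. This proves the claim.

\emph{Step 2: there are at least $k$ large types.} Suppose not. We can then list types $a_1,\dots,a_k$, with repetitions allowed, so that $a_k$ is small and every pattern with home $x$ has a listed type. Indeed, if $k$ distinct types have home $x$, one of them is small. Otherwise we append any small type.

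By (iii), choose $d\in\Delta$ with $x+d\notin S_{a_k}$. Regard $a_k$ as an integer in $[0,M)$, and consider the frames $f=j-a_k+M$ with $j\in[0,K)$. They lie in $[0,2M)$. The conditions
\[
f\equiv0\pmod J,\qquad f+a_i\equiv0\pmod{\mu_i}\quad(i<k)
\]
specify one residue class of $j$ modulo $J\mu_1\cdots\mu_{k-1}$. For each pattern of type $a\neq a_k$ with home $x+d'$, where $d'\in\Delta$, list the pair $(a-a_k,d')$. By (ii), Lemma~\ref{lem:table}(b) applies and gives a frame $f$.

In this frame, a pattern occupies slot $fP+x$ only if its home is $x+D(f+a)$. For type $a_k$ this home would be $x+d$, which is excluded. For any other type with $D(f+a)\ne0$, it is excluded by the list. For any other type with $D(f+a)=0$, the home is $x$, so the type is one of $a_1,\dots,a_{k-1}$ and the pattern skips the frame. Slot $fP+x$ is therefore silent, a contradiction.

\emph{Step 3: the large types skip together.} Let $a_1,\dots,a_k$ now be distinct large types. By the Chinese remainder theorem there are $H$ frames $f\in[0,M)$, spaced $K$ apart, with $f+a_i\equiv0\pmod{\mu_i}$ for all $i$. All $k$ types skip these frames. Any pattern is \emph{displaced}, meaning $D(f+a)\ne0$, in at most one of them.

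Only patterns with $\phi<3b$ can occupy a slot of $fP+[0,b)$, and there are at most $3\Lambda'b$ of them. So in one of the $H$ frames, at most $3\Lambda'b/H<b/L$ of these patterns are displaced. An undisplaced pattern that occupies a slot of $fP+[0,b)$ belongs to $V$ and has none of the types $a_i$. By \eqref{eq:V}, there are at most $(1-1/L)b$ such patterns. Fewer than $b$ patterns thus occupy $b$ slots, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Lemma~\ref{lem:lower}. By Lemma~\ref{lem:active}, we can choose $q=\lceil c/\eps\rceil$ so that both strategies are $\eps$-efficient for large $N$.

If $\Lambda<1$, use the plain strategy. Two transmissions of a user are more than $P-q$ slots apart, and $P-q\ge n$ for large $N$. Each user thus occupies at most one of any $n+1$ consecutive slots. Hence $W\le n+1$.

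If $\Lambda\ge1$, use the counter strategy. Split any $T$ consecutive slots into $L$ parts of $3MP$ slots. Each user changes its pattern at most once during the $T$ slots, so in some part at most $n/L$ users change. All transmissions in that part belong to at most $n(1+1/L)$ patterns. By \eqref{eq:L} and $\sigma\ge1-k/q$, this number is at most $\Lambda'P$ for large $q$ and $N$. Lemma~\ref{lem:silent} gives a silent slot. Hence $W\le T\le cq^kP\le c_2N\eps^{-k}$.
\end{proof}

\section{Comparison with Baseline Policies}
\label{sec:base}

Slotted ALOHA, the two-state chain of \cite{fan}, Wait-and-Go \cite{fan2} and the backoff strategies of \cite{zhu} all have independent and identically distributed gaps between transmissions.

\begin{proposition}
If all users follow the same renewal process and $\Lambda\ge1$, then $W=\infty$.
\end{proposition}
\begin{proof}
The mean gap is $1/\lambda\le n$, so some gap length $s\le n$ has positive probability. On any finite interval, it is feasible for $s$ users to repeat this gap in the $s$ different residue classes modulo $s$. They then cover the interval.
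\end{proof}

Theorem~\ref{thm:main} fixes the transmission probability. For the mean AoI we can also let the designer choose it. The function $(e^\rho-\frac12)/\rho$ has a unique minimizer $\rho_*\approx0.768$, the positive root of $e^\rho(1-\rho)=\frac12$. Its minimum is $a_*\approx2.156$.

\begin{corollary}
Fix $C$ and allow any common transmission probability. For small $\eps$ and $N\ge N_0(\eps,C)$, the least $W$ among strategies with $F_1\le(1+\eps)a_*N$ is $\Theta(N\eps^{-\lfloor C\rho_*\rfloor})$.
\end{corollary}
\begin{proof}
The number $\rho_*$ is irrational, because $e^\rho$ is irrational for nonzero rational $\rho$. So $C\rho_*$ is not an integer. Taking $\rho=\rho_*$ in Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $m_a=\lambda(1-\lambda)^{N-1}$ be the delivery probability. Since $\Pr(AoI_v>t)\ge1-tm_a$, we have $F_1\ge1/(2m_a)$. This confines $\rho$ to a compact subinterval of $(0,\infty)$, on which the error in Lemma~\ref{lem:pause} is uniform. For small $\eps$ and large $N$, that lemma then confines $\rho$ to a closed neighborhood of $\rho_*$ on which $C\rho$ avoids the integers. It also shows that the strategy is $\eps$-efficient for its own $\rho$, as $a_*\le A_1/\rho$. The constants and thresholds in the proof of Lemma~\ref{lem:lower} are uniform on this neighborhood.
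\end{proof}

For $C=1,2,3,4,5$ the exponent is $0,1,2,3,3$. The simulations in \cite{fan} use $C=2$ and $C=4$. For large networks with these numbers of clusters, the optimal guarantees have orders $N/\eps$ and $N/\eps^3$.

\section{Conclusion}
\label{sec:conc}

For large clusters and any fixed non-integer total load, we have found the tradeoff between a moment of the active users' AoI and the worst-case AoI of the passive users, up to constant factors. A relative loss $\eps$ for the active users buys a guarantee of order $N\eps^{-\lfloor\Lambda\rfloor}$. Identical Markov chains achieve this order, and user-specific sequences cannot improve it.

At integer loads our bounds differ by a factor $1/\eps$. The constants are not optimized, and the threshold $N_0$ that comes from Lemma~\ref{lem:pack} is very large. The tradeoff for small networks remains open.

\appendices

\section{Proof of Lemma \ref{lem:pause}}
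\label{app:pause}

We use Harris's inequality \cite{harris}: increasing events of independent random variables are positively correlated. It is used in a similar way for group testing in \cite{mezard}.

Fix a set $A$ of $j$ slots. Each of the other $N-1$ users in the cluster meets $A$ with probability at most $j\lambda$. Replace each of them by a Poisson$(1)$ number of independent copies. This changes the law of the occupied subset of $A$ by at most $N(j\lambda)^2$ in total variation.

After the replacement, the numbers of copies having each nonempty trace on $A$ are independent Poisson variables. The occupation of a slot is an increasing event of these variables. So in the original system, all of $A$ is occupied with probability at least
\[
\big(1-e^{-(N-1)\lambda}\big)^j-N(j\lambda)^2 .
\]
This probability is also nonnegative, and $y^j\to0$ as $j\to\infty$. It is therefore at least $y^j-o(1)$, uniformly in $j$.

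Let $X(t)$ be the number of transmissions of user $v$ in the last $t$ slots. Conditioning on these transmissions gives
\[
\Pr(AoI_v>t)\ge E[y^{X(t)}]-o(1),
\]
uniformly in $t$. The line through $(j,y^j)$ and $(j+1,y^{j+1})$ lies on or below $y^i$ at every integer $i\ge0$. Since $E[X(t)]=\lambda t$, this gives $E[y^{X(t)}]\ge g(\lambda t)$.

For $1/\lambda\le t\le m$ we use the line with $j=1$. At $i=0$ it lies below $y^0$ by $(1-y)^2=e^{-2\rho}$. Also $\Pr(X(t)=0)\ge\pi_v$. So in this range
\[
E[y^{X(t)}]\ge g(\lambda t)+e^{-2\rho}\pi_v .
\]
Insert these bounds in
\begin{equation}
E[AoI_v^z]=\sum_{t\ge0}\big((t+1)^z-t^z\big)\Pr(AoI_v>t),
\label{eq:mom}
\end{equation}
keeping the terms with $\lambda t\le x_0$ for a fixed $x_0\ge2$. We obtain
\[
\lambda^zE[AoI_v^z]\ge\int_0^{x_0}zx^{z-1}g(x)\,dx+\big((1+\delta)^z-1\big)e^{-2\rho}\pi_v-o(1).
\]
The lemma follows because $x_0$ is arbitrary and $(1+\delta)^z-1\ge\delta$. \qed

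\section{Proof of Lemma \ref{lem:pack}}
\label{app:pack}

The notation in this appendix is local. A \emph{fractional matching} of a hypergraph is a nonnegative weighting of its edges in which the \emph{load} of each vertex, the total weight of the edges containing it, is at most one. We use the following theorem of Kahn \cite{kahn}.

\begin{quote}
For every $h$ and $\gamma>0$ there is $\xi>0$ with the following property. Suppose that a hypergraph with edges of size at most $h+1$ has a fractional matching of total weight $\omega$, in which the edges containing any two given vertices have total weight at most $\xi$. Then it has a matching with at least $(1-\gamma)\omega$ edges.
\end{quote}

Assume $\eta<1$ and put $\gamma=\eta/(8h)$. We call the indices $v$ users, and ignore those with $x_v=\emptyset$. We will split each pattern into rigid components, give each class of similar patterns a random territory, and fill the territories by Kahn's theorem.

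\emph{Step 1: components.} The \emph{frequency} of an integer $d\ne0$ is the fraction of the $m$ users with $d\in x_v-x_v$. The frequencies sum to at most $h^2$. We need thresholds $\tau'<\tau$, where $\tau'$ is sufficiently small in terms of $h,\gamma,\tau$ for the estimates below. Generate a decreasing sequence of thresholds in this way, starting from $1$. Among the first $\lceil h^2/\gamma\rceil$ consecutive pairs, there is one for which the frequencies in $[\tau',\tau)$ sum to at most $\gamma$. Fix this pair, and discard the at most $\gamma m$ users having a difference with such a frequency.

Call $d$ \emph{heavy} if its frequency is at least $\tau$. There are at most $h^2/\tau$ heavy differences. Split each remaining $x_v$ into components by joining points whose difference is heavy. The \emph{anchor} of a component is its least point. Its \emph{shape} is the component minus its anchor. A difference between two anchors of a remaining user has frequency less than $\tau'$.

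\emph{Step 2: classes.} Let $B_j$ be the set of integer combinations of heavy differences with all coefficients in $[-j,j]$. Every shape lies in $B_h$. Since $|B_j|\le(2j+1)^{h^2/\tau}$, there is $j_0\ge h$, bounded in terms of $h,\gamma,\tau$, with
\[
|B_{j_0-h}|\ge(1-\gamma)|B_{j_0+h}| .
\]
Put $\Phi=B_{j_0}$. Discard the users having two anchors that differ by an element of $\Phi-\Phi$. There are at most $|\Phi|^2\tau'm\le\gamma m$ of them.

Divide $[0,hm]$ into bins of $\lfloor\gamma m\rfloor$ consecutive integers, the last one possibly shorter. The \emph{class} of a user is the ordered list of the shapes of its components and the bins of their anchors. The number of classes is at most some $Q=Q(h,\gamma,\tau)$. Let class $i$ contain $\theta_im$ users, and discard the classes with $\theta_i<\gamma/Q$. In total, at most $3\gamma m$ users have been discarded.

\emph{Step 3: territories.} We color the integers by min-wise hashing \cite{broder}. Independently give each integer a uniform priority in $[0,1]$ and a label. The label is $i$ with probability $\theta_i$ for each remaining class, and is null otherwise. Let $\chi(t)$ be the label of the element of $t+\Phi$ with the lowest priority.

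With probability at least $1-\gamma$, the lowest priority in $t+B_{j_0+h}$ occurs in $t+B_{j_0-h}$. In that case $\chi$ is constant on $t+B_h$. Labels are independent of priorities, so
\begin{equation}
\Pr\big(\chi(t+d)=i,\ \chi(t)\ne i\big)\le\gamma\theta_i\qquad(d\in B_h).
\label{eq:color}
\end{equation}

\emph{Step 4: matching.} Fix a class $i$ with $r\le h$ components, and write $\theta=\theta_i$. Let $\alpha_{v,1},\dots,\alpha_{v,r}$ be the anchors of user $v$. Let $R_j$ be the sum of $[0,m)$ and the bin of the $j$-th anchor, so that $|R_j|\le(1+\gamma)m$.

Form a hypergraph whose vertices are the users of the class and the pairs $(j,t)$ with $t\in R_j$. It has at most $3hm$ vertices. For each user $v$ and shift $s\in[0,m)$, take the edge
\[
\{v,\ (1,s+\alpha_{v,1}),\dots,(r,s+\alpha_{v,r})\}.
\]
Give it weight $1/(m\theta^r)$ if $\chi(s+\alpha_{v,j})=i$ for all $j$, and delete it otherwise. The $r$ colors involved are independent by Step 2. So the expected total weight is $\theta m$.

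The load of a user has mean one. It is a sum of $m$ terms, each of which is independent of all but at most $h^2|\Phi|^2$ terms. Its variance is at most $h^2|\Phi|^2\theta^{-2h}/m$.

To bound the load of $(j,t)$ from above, drop the condition $\chi(t)=i$. The resulting sum has at most $\theta m$ terms, at most one for each user, and each has mean $1/(m\theta)$. The term of user $v$ depends on the colors at $t+\alpha_{v,l}-\alpha_{v,j}$ for $l\ne j$. It is independent of the term of $v'$ unless an anchor difference of $v'$ lies in a given set of at most $h|\Phi|^2$ integers. That happens for at most $h|\Phi|^2\tau'm$ users $v'$. So the sum has mean at most one and variance at most $h|\Phi|^2\tau'\theta^{-2h}$.

Reduce the weights at overloaded vertices until all loads are at most one. The weight lost is at most the sum of the excess loads, and each expected excess is at most the corresponding standard deviation. For small $\tau'$ and large $m$, the expected loss is thus at most $\gamma\theta m$.

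The edges through any two vertices have total weight at most $\max(\tau',1/m)\theta^{-h}$, which we may take to be at most $\xi$. Kahn's theorem gives, for each coloring, a matching, and its expected size is at least $(1-2\gamma)\theta m$. Give each matched user the shift of its edge, and give all other users shift $0$.

\emph{Step 5: coverage.} The expected number of points of color $i$ in $R_j$ is at most $(1+\gamma)\theta m$, and every matched vertex $(j,t)$ has $\chi(t)=i$. So for each $j$, the expected number of unmatched vertices $(j,t)$ with $\chi(t)=i$ is at most $3\gamma\theta m$.

Let $U_i$ be the union over $j$ of the sum of $R_j$ and the $j$-th shape. Then $|U_i|\le2hm$, and $U_i\supset x_v+[0,m)$ for every user $v$ in the class. Write each point of $U_i$ in one fixed way as $t+d$, with $t\in R_j$ and $d$ in the $j$-th shape. The point is covered if $(j,t)$ is matched. By \eqref{eq:color}, the expected number of covered points of $I$ that have color $i$ is at least
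\[
\theta_i|I\cap U_i|-2h\gamma\theta_im-3h\gamma\theta_im .
\]
Sum over the classes, whose colors are distinct. The discarded users contribute at most $3\gamma hm$ to $\frac1m\sum_v|I\cap(x_v+[0,m))|$. The expected shortfall is therefore at most $8\gamma hm=\eta m$, and some coloring gives the required shifts. \qed

\section{Proof of Lemma \ref{lem:table}}
\label{app:table}

Part (a) is the usual argument for random Cayley graphs \cite{ar}. Draw $\nu=\lceil c\ln q\rceil$ independent uniform elements of $[1,b]$, and let $\Delta$ be the set of them. They are distinct with probability tending to one as $q\to\infty$. Regard $\Delta$ and $[1,b]$ as subsets of $\Z_{2b}$. By Hoeffding's inequality and a union bound over the $2b$ characters, for a suitable $c$ we can also arrange that the averages of every character over these two sets differ by at most $\sqrt\zeta/L$. Parseval's identity gives
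\[
\sum_{x\in\Z_{2b}}\Big(\frac{|S\cap(x+\Delta)|}{\nu}-\frac{|S\cap(x+[1,b])|}{b}\Big)^2\le\frac{\zeta|S|}{L^2}.
\]
If $|S|\le(1-1/L)b$, each $x$ with $x+\Delta\subset S$ contributes at least $1/L^2$. This proves (a).

For (b), choose the values $D(j)$ for $j\in[0,K)$ independently. Each equals $0$ with probability $\frac12$, and equals each element of $\Delta$ with probability $1/(2\nu)$. Fix a residue class, a value $d$ and a list. Let $n_e\le\nu$ be the number of distinct values forbidden at shift $e$. Since $1-x/2\ge2^{-x}$ for real $x\in[0,1]$, a given $j$ meets all the requirements with probability at least
\[
\frac1{2\nu}\prod_e\Big(1-\frac{n_e}{2\nu}\Big)\ge\frac{2^{-1/\zeta}}{2\nu}.
\]
The class has at least $\lfloor\mu_k/J\rfloor\ge cq/\ln q$ elements in $[0,K)$. The requirements for $j$ involve a translate of a fixed set of at most $1+\nu/\zeta$ table entries. We can greedily choose at least a fraction $(1+\nu/\zeta)^{-2}$ of the elements so that these translates are disjoint. The corresponding events are independent, so all of them fail with probability at most $\exp(-cq/\ln^4q)$.

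There are at most $K\nu(M\nu+1)^{\nu/\zeta}=\exp(O(\ln^2q))$ choices of class, value and list. A union bound proves (b) for large $q$. \qed

\section{Proof of Lemma \ref{lem:active}}
\label{app:active}

Here $q$ is fixed, and $o(1)$ terms may depend on $q$. For the plain strategy, define $J$ by the same formula with $k=0$. Fix a user, and let $X(t)$ count its transmissions in the last $t$ slots. Write $x=t/P$ and $t_0=(J-2)P$.

\emph{Step 1: collisions.} Let $t\le t_0$. Condition on everything except the offsets $u$ of the other users in the cluster. Each of their kept transmissions is then uniform on a block of $q$ consecutive slots, and is dropped if it falls outside its epoch. The blocks of one user and one epoch that meet the window belong to distinct frames modulo $J$. So all the relevant transmissions are independent.

When independent balls are thrown into bins, the occupancy numbers are negatively associated \cite{dr}. In particular, the probability that all the slots in a set are occupied is at most the product of their individual probabilities. For one slot, this conditional probability is distributed as
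\[
Y=1-(1-1/q)^Z,\qquad Z\sim\mathrm{Binomial}(N-1,q\lambda).
\]
H\"older's inequality now gives
\begin{equation}
\Pr(AoI_v>t)\le E\big[Y^{X(t)}\big],
\label{eq:Y}
\end{equation}
with $Y$ independent of $X(t)$. For the plain strategy, \eqref{eq:Y} holds for every $t$.

We have $E[Y]=1-(1-\lambda)^{N-1}=y+o(1)$. Since $Y$ is a $(2/q)$-Lipschitz function of $Z$, its variance is at most $4\rho/q$. Also $\Pr(Y>y_1)\le\Pr(Z>2q\rho)\le e^{-q\rho/3}$. Taylor's formula around $E[Y]$ gives, for large $q$,
\begin{equation}
E[Y^j]\le y^j+\frac{cj^2y_1^j}{q}+o(1)\qquad(0\le j\le2J).
\label{eq:taylor}
\end{equation}
The term $j^2e^{-q\rho/3}$ has been absorbed, using $J=O(\ln q)$.

\emph{Step 2: the user's own transmissions.} Let $t\le t_0$. With probability $1-o(1)$, all the scheduled transmissions in the window are kept. The window meets at most two epochs, and at most $k$ frames are skipped in each of the two pieces, because $J<q$. Hence $|X(t)-x|\le2k+4$ on this event, and $X(t)\le2J$ always.

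Let $X_0(t)$ count the times $fP+\phi$ in the window, where $\phi$ is the current phase. It equals $\lfloor x\rfloor$ or $\lceil x\rceil$ and has mean $x$. So $E[y^{X_0(t)}]=g(x)$.

We have $X(t)=X_0(t)$ unless one of four things happens: the window contains an epoch boundary, a frame in it is skipped, a transmission in it is not kept, or some time $fP+\phi$ is within $b+q$ slots of one of its ends. These events have total probability at most $c(1+x)/q+o(1)$. Combining this with \eqref{eq:Y} and \eqref{eq:taylor} yields
\begin{equation}
\Pr(AoI_v>t)\le g(x)+\frac{c(1+x)^2y_1^x}{q}+o(1)\qquad(t\le t_0).
\label{eq:head}
\end{equation}
Summing as in \eqref{eq:mom},
\begin{equation}
E\big[\min(AoI_v,t_0)^z\big]\le P^z\big(A_z+c/q+o(1)\big).
\label{eq:trunc}
\end{equation}

\emph{Step 3: the tail.} We claim that $E[AoI_v^{2z}]\le c(q^kP)^{2z}$.

For the counter strategy, condition on the epoch offsets of all users. Each user still transmits in any given slot with probability $\lambda$. In any $T$ consecutive slots, our user transmits with probability at least $\frac12$. It therefore delivers a packet there with probability at least $\frac12(1-\lambda)^{N-1}\ge c$. Intervals separated by $T$ slots meet no common epoch, so they are conditionally independent. Thus $\Pr(AoI_v>2iT)\le(1-c)^i$ for every integer $i\ge0$. The claim follows from $T\le cq^kP$.

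For the plain strategy, the window contains at least $x-2$ scheduled transmissions, each kept with probability at least $\frac12$. By \eqref{eq:Y}, $\Pr(AoI_v>t)\le E[((1+Y)/2)^{x-2}]$. Hence $E[AoI_v^{2z}]\le cP^{2z}E[(1-Y)^{-2z}]$, and
\[
E[(1-Y)^{-2z}]\le\exp\big(q\rho((1-1/q)^{-2z}-1)\big)\le c .
\]

By \eqref{eq:head} and the choice of $J$, we have $\Pr(AoI_v>t_0)\le cJ^2q^{-2kz-3}+o(1)$. The Cauchy--Schwarz inequality then gives
\[
E\big[AoI_v^z\,\mathbf 1\{AoI_v>t_0\}\big]\le P^z\big(cJq^{-3/2}+o(1)\big)\le P^z\big(c/q+o(1)\big).
\]
Adding this to \eqref{eq:trunc} and using $P\le1/\lambda$ proves the lemma. \qed

\end{document}
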